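# Posterior Simulation in Singular Models via Complex Signed Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling based on signed root log-likelihood ratios is designed for regular unimodal models. We show that singular and multimodal models can be handled by solving the signed root equations over the complex numbers. Suppose that the parameter space is a bounded subset of $\mathcal R^d$ defined by polynomial inequalities, on which the log posterior density is within one of a polynomial. We construct a sequential importance sampler whose normalized weights never exceed $q^{Cd^2}(\log N)^{2d+1}$. Here $q$ bounds the number and total degree of the polynomials, $N$ bounds their coefficients and the concentration of the posterior, and $C$ is an absolute constant. Neither identifiability nor nonsingular information is required. If $d$ is fixed and the log posterior is analytic and of size $O(n)$ on a fixed complex neighbourhood of a parameter box, the number of draws needed is therefore polylogarithmic in the sample size $n$. The same analysis yields a deterministic algorithm, singly exponential in $d$, for normalizing constants and semialgebraic volumes. The results are theoretical and the constants are large.

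**Keywords:** Bayesian computation; Importance sampling; Marginal likelihood; Period integrals; Signed root log-likelihood ratio; Singular models

## 1 Introduction

Asymptotic approximations make good importance functions when the posterior distribution is concentrated near a nondegenerate mode. Kharroubi and Sweeting (2010), building on Sweeting (1996), turned the signed root log-likelihood ratio into a sampler that generates one component at a time by conditional maximization. Schillings *et al.* (2020) proved that sampling from the Laplace approximation remains efficient as the posterior concentrates, and Egéa *et al.* (2026) treated several modes. Katsevich and Katsevich (2026) obtained approximate samplers of arbitrary order in growing dimension. All of this work relies on a locally quadratic log-likelihood.

Mixtures, reduced rank regressions and neural networks lack this property. Their posterior distributions concentrate along sets that may be curved, may intersect themselves and may have parts of different dimensions. Watanabe (2009) derived the asymptotic form of the marginal likelihood for such models by resolution of singularities; see also Drton and Plummer (2017). That theory does not supply an importance function for a given data set, and sampling from the prior requires a number of draws that grows as a power of the sample size. Au *et al.* (2023) developed Markov chain methods for the case where the limiting set is a smooth manifold.

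The purpose of this paper is to show that the equations behind the signed root sampler already contain the information needed in the singular case, provided that their complex solutions are retained. We draw each component from a density with a peak beside every solution. The resulting weights are bounded by a power of $\log n$ for analytic models on a box of fixed dimension, whatever their singularities or number of modes. The bound is nonasymptotic and does not assume that the model is correct. An example shows that the real solutions can miss the singularity altogether.

The closest earlier work is in real algebraic geometry. Lairez *et al.* (2019) compute the volume of a semialgebraic set by smoothing it, slicing at critical values and treating section volumes as period integrals, and we use all three ideas. Their running time is nearly linear in the number of digits for a fixed set. Their singly exponential bound in the dimension concerns the algebraic subroutines and assumes a conjecture of Dimca. Binyamini and Novikov (2019) approximate semialgebraic sets by polylogarithmically many analytic charts, which makes a polylogarithmic cost plausible in fixed dimension, and Saye (2022) gives practical quadrature rules. Both constructions eliminate variables one at a time, a process under which degrees generally grow doubly exponentially. We use only the critical values of the current section, as in the roadmap algorithm of Canny (1988).

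The main new step is an explicit bound on the analytic continuation of a section volume, valid however degenerate the section may be. Growth bounds for periods are familiar from the study of Abelian integrals (Binyamini *et al.*, 2010). Ours rests on the Schwarz lemma of Griffiths and Schmid (1969).

The sampler and its weight bounds are presented in §2, together with two examples. Deterministic computation is treated in §3, and §4 discusses limitations. Proofs are given in Appendices A–E.

## 2 Importance sampling based on complex signed roots

We recall the signed root equations in §2.1. A sampler for polynomial level sets is constructed in §2.2 and applied to posterior distributions in §2.3 and §2.4. Throughout, $C$ denotes a positive absolute constant whose value may change between occurrences. We write $B=[-2,2]^d$, and $\|P\|$ is the sum of the absolute values of the coefficients of a polynomial $P$.

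### 2.1 The signed root equations

Let $L(\theta)$ be the likelihood and $\lambda(\theta)$ the prior density on $\Omega\subset\mathcal R^d$, so that
$$
p(\theta|y)=c^{-1}L(\theta)\lambda(\theta),\qquad c=\int_\Omega L(\theta)\lambda(\theta)\,d\theta .
$$
We absorb the prior into the likelihood and put $l=\log(L\lambda)$. Following Kharroubi and Sweeting (2010), we write $\theta_i=(\theta^1,\ldots,\theta^i)$ and $\theta^{(i)}=(\theta^i,\ldots,\theta^d)$.

Their sampler starts from the maximizer $\hat\theta$ and independent standard normal variables $R^1,\ldots,R^d$. With $\theta_{i-1}$ fixed, it obtains $\theta^i$ from a real solution $\theta^{(i)}$ of
$$
l(\theta)=l(\hat\theta)-\tfrac12\sum_{j\le i}(R^j)^2,\qquad \frac{\partial l(\theta)}{\partial\theta^j}=0\quad(j>i). \tag{1}
$$
We call these the signed root equations.

EXAMPLE 1. *Product of two parameters*

Suppose that $n\ge3$ observations from $N\{(\theta^1-a)\theta^2,1\}$ have mean zero, where $a\in[0,1]$ is known. Under a standard normal prior, up to a constant,
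$$
l(\theta)=-\tfrac12\{(\theta^1)^2+(\theta^2)^2+n(\theta^1-a)^2(\theta^2)^2\}.
$$
For every real $\theta^1$ the only conditional stationary point is $\theta^2=0$. Hence the real solutions of (1) for $i=1$ depend on neither $a$ nor $n$. The marginal posterior density of $\theta^1$, however, is proportional to
$$
e^{-x^2/2}\{1+n(x-a)^2\}^{-1/2}. \tag{2}
$$
The integral of (2) is at most $Cn^{-1/2}\log n$. Thus an interval of length $n^{-1/2}$ containing $a$ has posterior probability at least $(C\log n)^{-1}$.

Consider any importance function $g$ whose first marginal does not depend on $a$. Some interval of length $n^{-1/2}$ in $[0,1]$ has $g$-probability at most $2n^{-1/2}$. For $a$ in that interval, the Cauchy–Schwarz inequality gives
$$
E_g\{(p/g)^2\}\ge n^{1/2}/\{C(\log n)^2\}. \tag{3}
$$
This applies in particular to the signed root sampler. The same bound holds when the prior is truncated to $[-1,1]^2$, since (2) then changes on $[-1,1]$ by a bounded factor. What the real solutions fail to detect is that (2) has branch points at $a\pm\sqrt{-1}\,n^{-1/2}$.

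### 2.2 Construction of the importance sampler

We say that a real polynomial is in *standard form* if
$$
F(\theta)=\sum_{i=1}^d(\theta^i)^D+G(\theta),\qquad \deg G\le D-d-1,\qquad \|G\|\le H, \tag{4}
$$
where $D>d$ is even and $H\ge3$. Adding a sum of high powers is a usual device for controlling solutions at infinity (Basu *et al.*, 2006). For fixed $\theta_{i-1}\in[-2,2]^{i-1}$, the signed root equations for the level set $F=0$ are
$$
F(\theta)=0,\qquad \frac{\partial F(\theta)}{\partial\theta^j}=0\quad(j>i). \tag{5}
$$

LEMMA 1. *The values of $\theta^i$ at the complex solutions $\theta^{(i)}$ of (5) are the zeros of a monic polynomial of degree $D(D-1)^{d-i}$. Its coefficients can be computed in $D^{Cd}$ arithmetic operations.*

No genericity is needed here. Let $A_i(\theta_{i-1})$ be the list of these zeros, with multiplicity. Fix $0<\delta\le1/4$ and define
$$
\kappa_i(x|\theta_{i-1})=1+\sum_{a\in A_i(\theta_{i-1})}(|x-a|^2+\delta^2)^{-1/2},\qquad -2\le x\le2. \tag{6}
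$$
The sampler performs the following steps for $i=1,\ldots,d$.

1. Compute $A_i(\theta_{i-1})$.
2. Draw $\theta^i$ from the density on $[-2,2]$ proportional to $\kappa_i(\cdot|\theta_{i-1})$.

Let $g_F$ be the density of the resulting vector. Each term in the sum (6) has an inverse hyperbolic sine as its primitive, so both simulation and normalization are explicit. The same change of variable is used for nearly singular integrals by Johnston and Elliott (2005).

THEOREM 1. *Let $F$ be in standard form and put $\Gamma=D^{Cd^2}\{\log(H/\delta)\}^{2d}$. Then $g_F\ge\Gamma^{-1}$ on $B$. Moreover, if $S\subset B$ is any union of connected components of $\{F<0\}$, then*
$$
g_F(\theta)\ge\frac{1}{\Gamma\{\mathrm{vol}(S)+\delta\}}\qquad\text{for every }\theta\in S. \tag{7}
$$

Thus one density dominates, up to the factor $2\Gamma$, the uniform distribution on every component in $B$ of volume at least $\delta$. The components may be arbitrarily thin or singular, and they do not have to be located.

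The proof rests on the next lemma. Fix $\theta_{i-1}\in[-2,2]^{i-1}$, and let $V(x)$ be the $(d-i)$-dimensional volume of the section of $S$ at $\theta_i=(\theta_{i-1},x)$. When $i=d$, this means the indicator of $S$. Put
$$
\rho(x)=\min\Big\{1,\min_{a\in A_i(\theta_{i-1})}|x-a|\Big\}.
$$

LEMMA 2. *Let $F$ and $S$ be as in Theorem 1. Suppose that $x\in[-2,2]$ and $\rho=\rho(x)\ge\delta$. Then $V$ extends holomorphically from $(x-\rho,x+\rho)$ to the disc $|z-x|<\rho$, and*
$$
|V(z)|\le K_0\equiv(H/\delta)^{D^{Cd}}\qquad\text{for }|z-x|\le\rho/2. \tag{8}
$$

Only the logarithm of $K_0$ matters. Near $x$, the function $V$ is within $\delta$ of a polynomial whose degree is of order $\log(K_0/\delta)$, and so it cannot have a narrow spike there. Spikes occur only beside points of $A_i$, where (6) puts its mass.

### 2.3 Posterior distributions

We make the following assumptions, with $N\ge4$.

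**(A1)** $\Omega=\{\theta:b_1(\theta)\ge0,\ldots,b_s(\theta)\ge0\}$, where the $b_k$ are polynomials and the first $d$ of them are $1-(\theta^i)^2$. They are scaled so that $\sup_B|b_k|\ge1$, and $\|b_k\|\le N$.

**(A2)** A number $L_0$ is given such that $L\lambda\le L_0$ on $\Omega$ and $c\ge L_0/N$.

**(A3)** A polynomial $P$ is given such that $\|P\|\le N$ and $|l-\log L_0-P|\le1$ on $\Omega$.

Let $q$ be an integer that is at least $s$ and at least $\deg P+\sum_k\deg b_k$. In particular $q\ge2d$. In applications $\log N$ is typically of order $\log n$, so (A2) requires only rough knowledge of the maximum of $l$.

Set $J=\lceil\log N\rceil$, $D=2q$, $\delta=1/N$ and $\sigma=(sd4^{d+1}N)^{-q}$. For $j=1,\ldots,J$ define
$$
F_j(\theta)=\sum_{i=1}^d(\theta^i)^D-2d\sigma^{-s}\{P(\theta)+j+2\}\prod_{k=1}^s\{b_k(\theta)+\sigma\}. \tag{9}
$$
This polynomial is in standard form. It combines a contour of the log posterior with the boundary of $\Omega$. Our importance function is
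$$
g=J^{-1}\sum_{j=1}^Jg_{F_j}. \tag{10}
$$
To draw from it, choose $j$ uniformly and run the algorithm of §2.2. Draws outside $\Omega$ receive weight zero.

THEOREM 2. *Under (A1)–(A3),*
$$
W\equiv\sup_{\theta\in\Omega}\frac{p(\theta|y)}{g(\theta)}\le q^{Cd^2}(\log N)^{2d+1}. \tag{11}
$$

Let $\hat c$ be the average of $L\lambda/g$ over $m$ independent draws. It is unbiased, and $\mathrm{var}(\hat c/c)\le W/m$. For $|v|\le1$, the self-normalized estimator of $E\{v(\theta)|y\}$ has mean squared error at most $4W/m$ (Agapiou *et al.*, 2017, Theorem 2.1). The weights use the true likelihood, so the approximation in (A3) does not affect consistency.

One draw and its weight require one likelihood evaluation and the zeros of $Jd$ univariate polynomials of degree at most $(2q)^d$. It is enough to compute the zeros to within $\delta$ by a deterministic rule, since this changes (6) by a factor of at most two.

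EXAMPLE 1. *Product of two parameters (continued)*

On $[-1,1]^2$ we may take $P=l$, $L_0=1$, $q=8$ and $N=Cn$. Hence $W\le C(\log n)^5$ for every $a$, in contrast to (3).

More generally, consider normal regression with known variance and a mean that is a fixed polynomial in the parameters and covariates. Give $\theta$ a uniform or truncated normal prior on a box. Then $W=O\{(\log n)^{2d+1}\}$, uniformly over all data sets whose entries are bounded by a fixed power of $n$. This covers reduced rank regression and tensor factorization, including overfitted versions.

### 2.4 Analytic models

The bound (11) is polynomial in the degree. This allows us to replace an analytic log posterior by its Chebyshev interpolant.

COROLLARY 1. *Let $\Omega=[-1,1]^d$, $0<h\le1/2$ and $M\ge3$. Suppose that $l$ extends holomorphically, with $|l|\le M$, to the complex vectors whose components all lie within distance $h$ of $[-1,1]$. Then (A1)–(A3) hold with $q$ and $\log N$ at most $(dh^{-1}\log M)^C$, and*
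$$
W\le(dh^{-1}\log M)^{Cd^2}.
$$

If $d$ and $h$ are fixed and $M=O(n)$, a polylogarithmic number of independent draws therefore estimates the marginal likelihood to any fixed relative accuracy.

EXAMPLE 2. *Normal mixture*

Let the observations be modelled by $\sum_{k=1}^Ke^{\alpha_k}N(\mu_k,1)/\sum_{k=1}^Ke^{\alpha_k}$, where $K\ge2$. Give $(\alpha,\mu)$ the uniform prior on $[-1,1]^{2K}$, and put $Y=\max_j|y_j|$ and $h=1/(3+Y)$.

On the neighbourhood in Corollary 1, the exponents $\alpha_k+y_j\mu_k-\mu_k^2/2$ and $\alpha_k$ have imaginary parts of modulus at most one. The sums of their exponentials thus have real parts at least $\cos1$ times the sums of the moduli. It follows that $l$, with its additive constant omitted, is holomorphic there and bounded by $Cn(1+Y+\log K)$. Hence
$$
W\le(K\log n)^{CK^2}
$$
for every data set with $n\ge3$ and $Y\le\log n$. This includes data for which several fitted components coincide.

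## 3 Quadrature based on complex signed roots

Lemma 2 also shows that Gauss quadrature converges geometrically on an interval that is short compared with its distance from $A_i$. Replacing each random draw by such a rule gives a deterministic algorithm with a guaranteed error.

THEOREM 3. *Let $\Omega=\{b_1\ge0,\ldots,b_s\ge0\}\subset\mathcal R^d$, where the $b_k$ are nonzero polynomials and the first $d$ are $1-(\theta^i)^2$. Suppose that their coefficients are integers of at most $\tau$ bits, and that $q$ is at least $s$ and at least the sum of their degrees. For every integer $t\ge1$, the volume of $\Omega$ can be computed deterministically to within $2^{-t}$ in*
$$
q^{Cd^2}(\tau+t)^{2d+C}
$$
*bit operations.*

For a fixed set, the dependence on $t$ is worse than that of Lairez *et al.* (2019). The gain is an unconditional bound on the entire computation, singly exponential in $d$ and uniform over all inputs. We are not aware of an earlier bound of this kind.

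COROLLARY 2. *Assume (A1)–(A3), with the error in (A3) at most $\epsilon\le1$. Suppose that the coefficients of $P$ and the $b_k$ are dyadic rationals of at most $\tau$ bits. Then $c/L_0$ can be computed deterministically, with relative error at most $4\epsilon$, in $\{q\log(N/\epsilon)\}^{Cd^2}\tau^{Cd}$ bit operations.*

## 4 Discussion

In a regular model the real solutions of the signed root equations locate the posterior mass. In a singular model they need not, because section volumes can change rapidly while the profile likelihood remains smooth. We have shown that the complex solutions account for all such changes, up to logarithmic factors. Neither a resolution of singularities nor a learning coefficient has to be computed.

The results have clear limits. The weights are bounded by a power of $\log n$, and we have not proved a bound independent of $n$. The constants are large and we report no numerical experiments, so no practical advantage is claimed at ordinary sample sizes. Unbounded parameter spaces, and densities that vanish or diverge at the boundary, require a preliminary truncation.

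Some exponential dependence on $d$ is unavoidable in Theorem 1. There can be exponentially many components of volume at least $\delta$, and each must receive probability at least $1/(2\Gamma)$. The exponent $d^2$ arises because each of the $d$ stages pays for all of its complex solutions. It would be interesting to know whether discarding solutions that do not affect the real sections can reduce it to order $d$.

## Appendix A: Proof of Lemma 1

Fix $\theta_{i-1}$ and write $k=d-i$, $z=\theta^i$ and $w=(w_1,\ldots,w_k)=\theta^{(i+1)}$. Then $F$ becomes
$$
f(z,w)=z^D+\sum_{j=1}^kw_j^D+G_1(z,w),
$$
where $\deg G_1\le D-d-1$ and $\|G_1\|\le H_1\equiv2^D(d+H)$. The case $k=0$ is immediate, so let $k\ge1$. Below, $\nabla$ and $\partial_j$ refer to $w$. With $T_0=2H_1$ we have
$$
|\partial_jf|\ge D|w_j|^{D-1}-DH_1|w_j|^{D-2}\ge|w_j|^{D-1}
\quad\text{if }|w_j|=|w|_\infty\ge\max(T_0,|z|). \tag{12}
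$$

For $\xi\in\mathbb C^k$, the polynomials $\partial_jf-\xi_j$ have the coprime leading terms $Dw_j^{D-1}$. They therefore form a Gröbner basis for every $(z,\xi)$. The quotient algebra has a basis consisting of the $\mu=(D-1)^k$ monomials with all exponents at most $D-2$.

In this basis, multiplication by $f$ has a matrix whose entries are polynomials in $(z,\xi)$. By Stickelberger's theorem (Cox *et al.*, 2005, Chapter 4), its determinant is
$$
\Delta(z,\xi)=\prod_{w:\,\nabla f(z,w)=\xi}f(z,w), \tag{13}
$$
where the $\mu$ solutions are counted with multiplicity. Thus $\Delta(z,0)=0$ exactly when (5) has a solution with $\theta^i=z$.

If $|z|\ge T_0$ and $\nabla f=0$, then (12) gives $|w|_\infty<|z|$. At such a point
$$
f=f-D^{-1}w\cdot\nabla f=z^D+G_1-D^{-1}w\cdot\nabla G_1=z^D+O(|z|^{D-1}).
$$
Hence $\Delta(z,0)$ is monic of degree $D\mu$.

To compute the matrix at $\xi=0$, we reduce polynomials of degree at most $dD$, which have at most $D^{Cd}$ terms. Each reduction replaces a monomial by terms of lower degree, so $dD$ passes suffice. The determinant has order at most $D^d$ and can be found by interpolation in $z$. This proves the lemma. For rational input, the bit cost is polynomial in $D^d$ and the bit size of the input. ∎

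We record a consequence for use below. If $x\in[-2,2]$ and $\rho(x)\ge\delta$, then
$$
f(x,w)=0\quad\Longrightarrow\quad|\nabla f(x,w)|\ge\delta^{D\mu}\,T_0^{-(D+1)\mu}. \tag{14}
$$
Indeed, for $|\xi|\le1$, (12) shows that the points in (13) have $|w|_\infty<T_0$. Therefore $|\Delta(x,\xi)|\le T_0^{(D+1)\mu}$. Also $|\Delta(x,0)|\ge\delta^{D\mu}$, because $\Delta(\cdot,0)$ is monic.

Now suppose that $f(x,w)=0$ and that $\xi=\nabla f(x,w)$ has norm less than one. Then $\xi\ne0$, and the function $\zeta\mapsto\Delta(x,\zeta\xi/|\xi|)$ vanishes at $\zeta=|\xi|$. The Schwarz–Pick lemma gives $|\Delta(x,0)|\le|\xi|\,T_0^{(D+1)\mu}$, which proves (14).

## Appendix B: Proof of Lemma 2

We keep the notation of Appendix A. Call a quantity *moderate* if it is at most $(H/\delta)^{D^{Cd}}$. A product of a bounded number of moderate quantities is moderate, and so is a moderate quantity raised to a power at most $D^{Cd}$. Let $\mathcal D$ be the disc $|z-x|<\rho$. It contains no zero of $\Delta(\cdot,0)$, and $|z|\le3$ on it.

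If $k=0$, then $f$ has no zero in $\mathcal D$, so $V$ is constant on $\mathcal D\cap\mathcal R$. Assume from now on that $k\ge1$.

**Step 1. The real sections.** The set $\{(x',w)\in(\mathcal D\cap\mathcal R)\times\mathcal R^k:f\le0\}$ is a manifold with boundary. Its projection to $x'$ is proper. It is a submersion on both the interior and the boundary, because $\nabla f\ne0$ where $f=0$. By Ehresmann's theorem it is a trivial fibration.

Each component of the interior lies either inside or outside $S$. Consequently the boundary $\gamma_{x'}$ of the section of $S$ is a closed oriented hypersurface in $[-2,2]^k$ that varies smoothly with $x'$. By Stokes' theorem,
$$
V(x')=\int_{\gamma_{x'}}\omega,\qquad \omega=\frac1k\sum_{j=1}^k(-1)^{j-1}w_j\,dw_{-j}, \tag{15}
$$
where $dw_{-j}$ is $dw_1\wedge\cdots\wedge dw_k$ with $dw_j$ omitted.

If $k=1$, then $V$ is a signed sum of roots of $f(z,\cdot)$. On $\mathcal D$ these roots are simple, and hence holomorphic. Their moduli are at most $3+H_1$, which proves (8). Assume therefore that $k\ge2$.

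**Step 2. Continuation.** For $z\in\mathcal D$, let $X_z$ be the closure of $\{w\in\mathbb C^k:f(z,w)=0\}$ in complex projective space. Its affine part is smooth because $\Delta(z,0)\ne0$. It is smooth at infinity because the leading form $\sum_jw_j^D$ has no nonzero critical point. Thus the $X_z$ form a holomorphic family of smooth projective hypersurfaces.

Ehresmann's theorem identifies the homology groups of the $X_z$, and likewise their cohomology groups. By Step 1, all the cycles $\gamma_{x'}$ represent the same class $\gamma$ under this identification.

On $X_z$ the residue form $\psi=(-1)^{j-1}dw_{-j}/\partial_jf$ does not depend on $j$. The restriction of $\omega$ to $X_z$ is therefore
$$
\omega_z=k^{-1}\tilde f\,\psi,\qquad \tilde f=w\cdot\nabla f-Df=w\cdot\nabla G_1-DG_1-Dz^D. \tag{16}
$$
The degree of $\tilde f$ in $w$ is at most $D-k-1$. By the adjunction formula, $\omega_z$ extends to a holomorphic $(k-1)$-form on all of $X_z$, and it depends holomorphically on $z$. Hence $V(z)=\int_\gamma\omega_z$ is the required continuation of (15).

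**Step 3. The size of the form.** Give $X_z$ the Fubini–Study metric. The squared $L^2$ norm of $\omega_z$ is $\int_{X_z}|\omega_z\wedge\bar\omega_z|$. The projection that omits $w_j$ is at most $D$-to-one on the affine part of $X_z$, so
$$
\int_{X_z\cap\{|w|_\infty\le T\}}|dw_{-j}\wedge d\bar w_{-j}|\le D(2\pi T^2)^{k-1}. \tag{17}
$$
By (15) and (17), the region $|w|_\infty\le T_0$ makes a moderate contribution.

Next consider the shell $T\le|w|_\infty\le2T$, where $T\ge T_0$. On the part where $|w_j|$ is largest, (12) and (16) show that $\omega_z$ is $dw_{-j}$ times a function bounded by a moderate multiple of $T^{-k}$. By (17), the shell contributes at most a moderate multiple of $T^{-2}$. Summing over $T=T_0,2T_0,4T_0,\ldots$ shows that $\|\omega_z\|_{L^2}$ is moderate, uniformly on $\mathcal D$.

**Step 4. The size of the cycle.** We show that there is a moderate $K_1$ such that
$$
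\Big|\int_{\gamma_x}\eta\Big|\le K_1\|\eta\|_{L^2(X_x)} \tag{18}
$$
for every smooth closed $(k-1)$-form $\eta$ on $X_x$. The idea is to average over small deformations of the cycle.

By (14), there is a moderate $K\ge1$ that bounds $1/|\nabla f|$ on $\gamma_x$ and also bounds the first two derivatives of $f(x,\cdot)$ on $|w|_\infty\le3$. Put $r_0=1/(4K^2)$. For $u\in\gamma_x$, let $e=\nabla f/|\nabla f|$ be the real unit normal at $u$. Let $\Pi_u$ be the orthogonal projection of $\mathbb C^k$ onto $e^\perp$.

For $\beta\in\mathbb C^k$ and $\zeta\in\mathbb C$ with $|\beta|,|\zeta|\le r_0$, Taylor's theorem gives
$$
\big|f(x,u+\Pi_u\beta+\zeta e)-|\nabla f(x,u)|\,\zeta\big|\le Kr_0^2<r_0/K .
$$
By Rouché's theorem there is a unique $\zeta$ with $|\zeta|<r_0$ for which
$$
\phi_\beta(u)=u+\Pi_u\beta+\zeta e
$$
lies on $X_x$. The derivative of $f$ with respect to $\zeta$ at this point has modulus at least $1/K-\sqrt2Kr_0\ge1/(2K)$. Thus $\phi_\beta(u)$ is smooth in $(u,\beta)$, and $\phi_0(u)=u$.

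The derivative of $e$ with respect to $u$ is at most $K^2$ in norm. Implicit differentiation then bounds the derivative of $\phi_\beta$ by $6K^2$. Since $\phi_\beta$ is homotopic within $X_x$ to the inclusion of $\gamma_x$,
$$
\Big|\int_{\gamma_x}\eta\Big|=\Big|\int_{\gamma_x}\phi_\beta^*\eta\Big|\le(6K^2)^{k-1}\int_{\gamma_x}|\eta|\{\phi_\beta(u)\}\,du, \tag{19}
$$
where norms and areas are Euclidean.

Now let $\beta$ be uniform on the ball $|\beta|\le r_0$. For fixed $u$, the density of $\Pi_u\beta$ on $e^\perp$ is at most $k!(\pi r_0^2)^{1-k}$. The point $\phi_\beta(u)$ lies on a graph over $e^\perp$, and passing to a graph does not decrease area. Its density on $X_x$ therefore obeys the same bound, and it is supported in $|w|_\infty\le3$.

On that set the Euclidean and Fubini–Study metrics agree up to a moderate factor. By the Cauchy–Schwarz inequality, the expectation of the integrand in (19) is at most a moderate multiple of $\|\eta\|_{L^2}$. Finally, projecting onto the $k$ coordinate hyperplanes shows that $\gamma_x$ has area at most $kD4^{k-1}$. Averaging (19) over $\beta$ proves (18).

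**Step 5. Comparison of the fibres.** For a class $\alpha\in H^{k-1}(X_x,\mathbb C)$, let $\|\alpha\|_z$ be the $L^2$ norm of its harmonic representative on $X_z$. We need the inequality
$$
\|\alpha\|_x\le\exp(kD^{k/2})\,\|\alpha\|_z\qquad(|z-x|\le\rho/2). \tag{20}
$$
This is a form of the Schwarz lemma of Griffiths and Schmid (1969). We recall the standard argument in order to exhibit the constant. Rescale $\mathcal D$ to the unit disc.

The cohomology splits orthogonally, and independently of $z$, into its primitive part and at most one line spanned by a power of the hyperplane class. The norm on that line is constant. The primitive part has dimension $\{(D-1)^{k+1}+(-1)^{k-1}(D-1)\}/D\le D^k$. It is a polarized variation of Hodge structure whose Hodge norm is $\|\cdot\|_z$ (Voisin, 2002, Chapters 6 and 10).

We use two facts about such variations (Simpson, 1988; Sabbah and Schnell, 2022).

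(i) The flat connection is the sum of a connection preserving the Hodge metric and $\vartheta\,dz+\vartheta^*d\bar z$. Here $\vartheta$ maps each Hodge summand $H^{a,b}$ into $H^{a-1,b+1}$.

(ii) Wherever $\vartheta\ne0$, we have $\partial_z\partial_{\bar z}\log|\vartheta|^2\ge|[\vartheta,\vartheta^*]|^2/|\vartheta|^2$, in Hilbert–Schmidt norms.

Let $Z$ act on $H^{a,b}$ as multiplication by $(a-b)/2$. Then $|Z|$ is constant, $|Z|^2\le k^2D^k/4$ and $[Z,\vartheta]=-\vartheta$. Hence
$$
|\vartheta|^2=|\mathrm{tr}(Z[\vartheta,\vartheta^*])|\le|Z|\,|[\vartheta,\vartheta^*]| .
$$
By (ii), $\partial_z\partial_{\bar z}\log|\vartheta|^2\ge|\vartheta|^2/|Z|^2$ wherever $\vartheta\ne0$. The lemma of Ahlfors (1938) now gives $|\vartheta|\le\sqrt2\,|Z|/(1-|z|^2)$. By (i), the gradient of $\log\|\alpha\|_z$ is at most $2|\vartheta|$ for nonzero primitive $\alpha$. Integration along a radius as far as $1/2$ proves (20).

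**Step 6. Conclusion.** Fix $z$ with $|z-x|\le\rho/2$. Let $\alpha$ be the class of $\omega_z$, and let $\eta$ be the harmonic representative of $\alpha$ on $X_x$. Then (18) and (20) give
$$
|V(z)|=\Big|\int_{\gamma_x}\eta\Big|\le K_1\|\alpha\|_x\le K_1\exp(kD^{k/2})\,\|\omega_z\|_{L^2}.
$$
The right-hand side is moderate by Step 3. ∎

## Appendix C: Proof of Theorem 1

Write $V_i(\theta_i)$ for the section volume of $S$, so that $V_0=\mathrm{vol}(S)$, $V_d=1_S$ and $V_{i-1}=\int V_i\,d\theta^i$. Fix $\theta_{i-1}$ and $x=\theta^i\in[-2,2]$. Put
$$
\nu=\lceil\log_2(2K_0/\delta)\rceil\le D^{Cd}\log(H/\delta).
$$

Suppose first that $\rho=\rho(x)\ge\delta$. Let $U$ be the Taylor polynomial of $V$ at $x$ of degree $\nu-1$. Lemma 2 and Cauchy's estimates give
$$
|V-U|\le2^{1-\nu}K_0\le\delta\qquad\text{on }I=[x-\rho/4,\,x+\rho/4]. \tag{21}
$$
The function $U(x+\frac14\rho\cos\varphi)\sin\varphi$ is a trigonometric polynomial of degree at most $\nu$. Each of its $2\nu+1$ Fourier coefficients is bounded by its mean absolute value, which equals $4(\pi\rho)^{-1}\int_I|U|$. Evaluating at $\varphi=\pi/2$, we obtain
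$$
V(x)=U(x)\le\frac{4\nu}{\rho}\int_I|U|\le\frac{4\nu}{\rho}(V_{i-1}+\delta).
$$

If instead $\rho<\delta$, we use the trivial bound $V(x)\le4^d\le4^d\delta^{-1}(V_{i-1}+\delta)$.

From (6), $\kappa_i\ge1$ and $\sqrt2\,\kappa_i\ge1/\max(\rho,\delta)$. In both cases, therefore,
$$
V_i+\delta\le\{\sqrt2(4\nu+4^d)+1\}\,\kappa_i\,(V_{i-1}+\delta). \tag{22}
$$
By Lemma 1, the normalizing constant of $\kappa_i$ satisfies
$$
\int_{-2}^2\kappa_i\,dx\le4+2D^d\sinh^{-1}(2/\delta)\le D^{Cd}\log(H/\delta). \tag{23}
$$
Multiplying (22) over $i=1,\ldots,d$ and using (23) gives $1_S+\delta\le\Gamma\,g_F\,\{\mathrm{vol}(S)+\delta\}$, which implies (7). The bound $g_F\ge\Gamma^{-1}$ follows from $\kappa_i\ge1$ and (23). ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

The inequality of Brudnyi and Ganzburg (1973) states that
$$
\sup_B|b|\le\{4d\,\mathrm{vol}(B)/\mathrm{vol}(E)\}^q\sup_E|b|
$$
for every polynomial $b$ of degree at most $q$ and every $E\subset B$ of positive volume. Hence, if $\sup_B|b|\ge1$,
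$$
\mathrm{vol}\{\theta\in B:|b(\theta)|\le\sigma\}\le d4^{d+1}\sigma^{1/q}. \tag{24}
$$

*Proof of Theorem 2.* Since $q\ge d+1$, each $F_j$ satisfies (4), with $\log H\le Cq^3\log N$. Theorem 1 therefore applies with $\Gamma\le q^{Cd^2}(\log N)^{2d}$. Write $\bar l=l-\log L_0\le0$ and $c_0=c/L_0\ge1/N$, so that $p=e^{\bar l}/c_0$ on $\Omega$.

Where $F_j<0$, the product in (9) is positive. Each of its factors thus has constant sign on each component of $\{F_j<0\}$. It follows that
$$
S_j=\{F_j<0,\ P+j+2>0,\ b_1+\sigma>0,\ldots,b_s+\sigma>0\}
$$
is a union of components, and it is contained in $B$.

On $S_j\cap\Omega$ we have $\bar l>-j-3$, so this set has volume at most $e^{j+3}c_0$. At a point of $S_j\setminus\Omega$, some $b_k$ lies in $(-\sigma,0)$. By (24) and the choice of $\sigma$, these points occupy a volume of at most $1/N$. Consequently
$$
\mathrm{vol}(S_j)+\delta\le(e^{j+3}+2)c_0. \tag{25}
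$$

Let $\theta\in\Omega$ satisfy $-j<\bar l(\theta)\le1-j$ for some $j\le J$. Then $P+j+2\ge1$ and $b_k+\sigma\ge\sigma$ at $\theta$. Hence $F_j(\theta)\le d-2d<0$, and $\theta\in S_j$. By (7) and (25),
$$
p/g_{F_j}\le e^{1-j}(e^{j+3}+2)\Gamma\le57\,\Gamma .
$$
At every other point of $\Omega$ we have $\bar l\le-J$, so that $p\le Ne^{-J}\le1\le\Gamma g_{F_1}$. From (10) we conclude that $W\le57J\Gamma$, which gives (11). ∎

*Proof of Corollary 1.* The given neighbourhood contains a product of Bernstein ellipses with parameter $1+h$. The coefficient of $l$ with multi-index $\alpha$ in the tensor Chebyshev basis is therefore at most $2^dM(1+h)^{-|\alpha|}$ in modulus.

Let $P_1$ interpolate $l$ on the tensor Chebyshev grid, with degree $\nu$ in each variable. Its error is at most twice the sum of the moduli of the omitted coefficients, so
$$
\sup_\Omega|l-P_1|\le2d\,2^dM(1+1/h)^d(1+h)^{-\nu}.
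$$
This is at most $1/2$ for $\nu=\lceil Cdh^{-1}\log(M/h)\rceil$.

Choose $\log L_0$ between $\max_\Omega P_1+1/2$ and $\max_\Omega P_1+1$. Such a value can be found in singly exponential time by polynomial optimization (Basu *et al.*, 2006). Put $P=P_1-\log L_0$ and $q=d\nu+2d$. The Chebyshev polynomial of degree $j$ has coefficient norm at most $3^j$, and hence $\log(1+\|P\|)\le Cq$.

By Cauchy's estimate, each partial derivative of $l$ is at most $M/h$ in modulus on $\Omega$. Thus $l$ is within one of its maximum on a subcube of side $h/(dM)$, and $c/L_0\ge e^{-3}\{h/(dM)\}^d$. Assumptions (A1)–(A3) therefore hold with $\log N\le Cq$. Since $q\le(dh^{-1}\log M)^C$, Theorem 2 completes the proof. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* A nonzero integer polynomial has supremum norm at least one on $B$. To see this, substitute $\theta^i=2\cos\varphi_i$, which gives a nonzero trigonometric polynomial with integer Fourier coefficients.

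Put $D=2q$, $\sigma=(sd4^{d+1}2^{t+1})^{-q}$ and
$$
F=\sum_i(\theta^i)^D-2d\sigma^{-s}\prod_kb_k,\qquad S=\{F<0,\ b_1>0,\ldots,b_s>0\}.
$$
Then $F$ is in standard form, with $\log H\le q^C(\tau+t)$. As in Appendix D, $S$ is a union of components of $\{F<0\}$. It is contained in $\Omega$, and it contains every point of $\Omega$ at which all the $b_k$ exceed $\sigma$. By (24), $\mathrm{vol}(\Omega\setminus S)\le2^{-t-1}$. Membership of a rational point in $S$ can be decided exactly.

Let $\delta\le1/4$ be a power of two. Given a rational $\theta_{i-1}$, we construct a rule for integrating $V_i$ with respect to $\theta^i$. First compute rational approximations, within $\delta$, to the points of $A_i$. Let $\tilde\rho$ be the corresponding version of $\rho$, so that $|\tilde\rho-\rho|\le\delta$.

Starting from $[-2,2]$, retain an interval $I$ with centre $x$ if $3|I|\le\tilde\rho(x)$. Otherwise bisect it, unless its length is $\delta$, in which case discard it. At each length not exceeding $1/4$, at most $7D^d$ intervals fail the test. Hence at most $CD^d\log(1/\delta)$ intervals are retained, and the discarded intervals have total length at most $7D^d\delta$.

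On a retained interval, $\rho(x)\ge3|I|-\delta\ge2|I|$, so (21) holds throughout $I$. The $\nu$-point Gauss rule has positive weights and integrates $U$ exactly. Its error for $V_i$ is therefore at most $2\delta|I|$.

Cauchy's estimate gives $|V'|\le4K_0/\delta$ on $I$. We may thus round the nodes within $I$, and round the weights downwards, to $D^{Cd}\log(H/\delta)$ bits, at a further total error of at most $\delta$. Since $V_i\le4^d$, the resulting rule has error at most $D^{Cd}\delta$. Its total weight is at most four, and it has at most $D^{Cd}\{\log(H/\delta)\}^2$ nodes.

Apply this construction recursively at every node, evaluating $V_d=1_S$ exactly. If $\epsilon_i$ bounds the error in the computed values of $V_i$, then
$$
\epsilon_d=0,\qquad\epsilon_{i-1}\le4\epsilon_i+D^{Cd}\delta .
$$
Hence $\epsilon_0\le D^{Cd}\delta$. This is at most $2^{-t-1}$ for a choice of $\delta$ with $\log(1/\delta)\le C(t+d\log D)$.

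The bound (8) depends on the magnitudes of the coefficients and is uniform in $\theta_{i-1}$. The number of bits required for a node therefore does not grow with the depth of the recursion. In all, there are at most $q^{Cd^2}(\tau+t)^{2d}$ nodes.

At each node we form the polynomial of Lemma 1, approximate its zeros and construct the Gauss rules. All zeros of a rational univariate polynomial can be approximated in time polynomial in its degree, its bit size and the number of digits required (Pan, 2002). This also applies to the Legendre polynomials, whose zeros determine the Gauss nodes and weights. The cost per node is thus polynomial in $D^d$ and $\tau+t$, which gives the stated bound. ∎

*Proof of Corollary 2.* Put $J_1=\lceil\log(2^dN/\epsilon)\rceil$. The Taylor polynomial $E$ of the exponential function of degree $6J_1$ has error at most $e^{-J_1}$ on $[-J_1,1]$. Define
$$
\Omega_1=\{(\theta,u)\in\Omega\times[-1,1]:P(\theta)\ge-J_1,\ 0\le4u\le E(P(\theta))\}.
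$$
Since $P\le1$ on $\Omega$, we have $0\le E(P)<4$ wherever $P\ge-J_1$. Therefore
$$
\Big|4\,\mathrm{vol}(\Omega_1)-\int_\Omega e^P\Big|\le2^de^{-J_1}\le\epsilon c_0,
$$
where $c_0=c/L_0$. The strengthened form of (A3) gives $|\int_\Omega e^P-c_0|\le2\epsilon c_0$.

After denominators are cleared, the polynomials defining $\Omega_1$ have total degree at most $CqJ_1$ and coefficients of at most $(qJ_1)^C\tau$ bits. Theorem 3, in dimension $d+1$, computes $\mathrm{vol}(\Omega_1)$ to within $\epsilon/(4N)$ in the stated time. The three errors sum to at most $4\epsilon c_0$. ∎
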